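\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[top=3cm,bottom=3cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\Haus}{\operatorname{Haus}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}

\title{Sharp Thresholds for the Warm-Started Inexact Catching-Up Algorithm for Moreau's Sweeping Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact catching-up algorithm of Garrido, Lioi and Vilches requires each projection error to be negligible compared with the time step. We determine how far this requirement can be relaxed when the inner solver starts from the previous correction and is only known to reduce its error by a fixed factor $q\in\,]0,1[$. A fraction $\gamma\in\,]0,1]$ of the computed correction is applied. We treat prox-regular and ball-compact subsmooth moving sets, with single-valued perturbations that are Lipschitz in the state. For fixed sets, translates and polyhedra with fixed normals, under a mild condition on the time dependence of the perturbation, convergence is guaranteed if and only if $q<(2-\gamma)/(2+\gamma)$. Without relaxation the threshold is $1/3$, and beyond it the algorithm can converge to a wrong trajectory on a fixed half-plane. For arbitrary Lipschitz moving sets, no fixed pair $(q,\gamma)$ works, even for convex sets in the plane. With $n$ time steps, convergence is then guaranteed if and only if $\gamma_n\to0$ and $n\gamma_n\to\infty$, and the best dimension-free error of the scheme for convex sets has order exactly $n^{-1/4}$. We apply the results to electrical circuits with ideal diodes.
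\end{abstract}

\section{Introduction}

Moreau's sweeping process \cite{Moreau71,Moreau77} describes a point that is dragged by a moving set. Its standard discretization, the catching-up algorithm, performs one projection per time step. In applications such as circuits with ideal diodes \cite{BT}, this projection is itself the output of an iterative method. One must therefore decide how much work to spend on it.

Garrido and Vilches \cite{GV} proved convergence with feasible approximate projections. Garrido, Lioi and Vilches \cite{GLV} removed the feasibility requirement, so that any inner solver, in particular a dual one, can be used. With time step $\mu$, they allow an excess $\varepsilon=o(\mu^2)$ in the squared distance and an infeasibility $\eta=o(\mu)$. For convex sets, this forces an error $o(\mu)$ on a correction of size $O(\mu)$. To certify such an accuracy from a cold start, a linearly convergent solver needs a number of iterations per step that tends to infinity. More recently, for a fixed convex set in finite dimension, Cao and Saoud \cite{CS} replaced the pointwise tolerance by the assumption that an accumulated error budget vanishes.

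In this paper, no vanishing tolerance is prescribed. The solver is started from the correction found at the previous step, and we assume only that it reduces the distance to the projection by a fixed factor $q<1$. A fraction $\gamma$ of the resulting correction is applied, the usual choice being $\gamma=1$. As in \cite{GLV}, the iterates may be infeasible and the solver is otherwise arbitrary. For prox-regular or ball-compact subsmooth sets, and single-valued perturbations that are Lipschitz in the state, we prove the following.
\begin{enumerate}[(i)]
\item Suppose that the moving set is a section of a fixed uniformly subsmooth set along a Lipschitz input, and that the perturbation depends on time through an $L^2$ input, as specified in $(\H^K)$ below. Then the algorithm converges whenever
\[
q<q_*(\gamma):=\frac{2-\gamma}{2+\gamma}.
\]
This covers the complementarity systems of \cite{GLV} with Lipschitz inputs.
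\item For every $q\ge q_*(\gamma)$, convergence can fail for a fixed convex set in $\R^2$. If $q>q_*(\gamma)$, a point resting on a horizontal floor under a constant vertical force can slide at a speed that does not vanish with $\mu$.
\item For arbitrary Lipschitz moving sets, $q>0$ and $n$ time steps, convergence is guaranteed exactly when $\gamma_n\to0$ and $n\gamma_n\to\infty$. For convex sets, the best dimension-free error over all choices of $\gamma$ has order $n^{-1/4}$.
\end{enumerate}
Thus a bounded amount of work per step is enough, and we identify the relaxation that it requires.

Warm starts with a fixed number of inner iterations have been studied in optimization. Chen and Loris \cite{CL} proved convergence to a minimizer for a specific nested primal-dual method, and small-gain arguments are used for real-time iterations in predictive control \cite{LNK}. For a fixed convex set and a constant force, our scheme has the form of the error-feedback method EF21 \cite{RSF}. The number $2(1-q)/(1+q)$, which is our bound on $\gamma$, is the limit of the optimal error-feedback step size of Berg Thomsen, Taylor and Dieuleveut \cite{BTD} as the strong convexity vanishes. This constant is therefore known as a step size for optimization. Our question is whether a whole trajectory is reproduced, and stability does not answer it: in the last example of Theorem \ref{thm:general} the orbits are stable and converge to a wrong curve. The proof of (i) rests on an estimate for second differences of the trajectory, which shows that the solver errors are negligible on average.

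Section \ref{sec:prelim} fixes the assumptions. Section \ref{sec:alg} introduces the algorithm and two auxiliary results. Statements (i), (ii) and (iii) are proved in Sections \ref{sec:param}, \ref{sec:fixed} and \ref{sec:general}, respectively. Section \ref{sec:appl} treats complementarity dynamical systems, and Section \ref{sec:concl} contains concluding remarks.

\section{Mathematical Preliminaries}\label{sec:prelim}

Throughout, $\H$ is a real Hilbert space with closed unit ball $\B$. For a closed set $S$, we write $d_S$ for its distance function, $\Proj_S(w)$ for the set of nearest points to $w$, and $N(S;y)$ for the Clarke normal cone. This cone contains all Fr\'echet normals; in particular, $w-y\in N(S;y)$ if $y\in\Proj_S(w)$. The Hausdorff distance is denoted by $\Haus$.

A closed set $S$ is \emph{uniformly subsmooth} \cite{ADT} if there is a continuous nondecreasing function $\omega\colon\R_+\to[0,1]$, with $\omega(0)=0$, such that
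\begin{equation}\label{eq:sub}
\langle\xi,z-y\rangle\le\|\xi\|\,\psi(\|z-y\|)\quad\text{for all }y,z\in S,\ \xi\in N(S;y),\qquad\text{where }\psi(s):=s\,\omega(s).
\end{equation}
A family of sets is \emph{equi-uniformly subsmooth} if one function $\omega$ serves for all of them. The set is \emph{$\rho$-uniformly prox-regular} \cite{PRT} if one can take $\omega(s)=\min\{1,s/(2\rho)\}$. In that case, every point at distance less than $\rho$ from $S$ has a unique projection. Convex sets correspond to $\rho=+\infty$. Approximating $z$ by points of $S$, we deduce from \eqref{eq:sub} that
\begin{equation}\label{eq:off}
\langle\xi,z-y\rangle\le\|\xi\|\bigl(d+\psi(\|z-y\|+d)\bigr)\quad\text{whenever }\xi\in N(S;y)\text{ and }d_S(z)\le d.
\end{equation}

We study absolutely continuous solutions of
\begin{equation}\label{SP}
\dot x(t)\in-N(C(t);x(t))+f(t,x(t))\quad\text{a.e. }t\in[0,T],\qquad x(0)=x_0\in C(0),
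\end{equation}
under the following standing assumptions.
\begin{itemize}[leftmargin=3.5em]
\item[$(\H^C)$] The sets $C(t)$ are nonempty and closed, and $\Haus(C(t),C(s))\le L_C|t-s|$. Moreover, one of the following holds:
\begin{itemize}
\item[(P)] every $C(t)$ is $\rho$-uniformly prox-regular;
\item[(S)] the sets $C(t)$ are equi-uniformly subsmooth and ball-compact, that is, their intersections with closed balls are compact.
\end{itemize}
\item[$(\H^f)$] The map $f\colon[0,T]\times\H\to\H$ is strongly measurable in $t$, $L_f$-Lipschitz in $x$, and bounded in norm by $M$.
\end{itemize}
We set $\Lambda:=L_C+M$. In case (P), problem \eqref{SP} has a unique solution, and it satisfies
\begin{equation}\label{eq:ET}
\|\dot x(t)-f(t,x(t))\|\le L_C+\|f(t,x(t))\|\quad\text{a.e.}
\end{equation}
This remains true if $f$ has linear growth instead of being bounded (see \cite[Theorem~1]{ET}).

The notation $a\lesssim b$ means that $a\le\mathfrak c\,b$, where $\mathfrak c$ depends only on $q$ and on the constants in the assumptions. In Sections \ref{sec:param} and \ref{sec:fixed}, $\mathfrak c$ may also depend on $\gamma$.

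\section{Warm-Started Catching-Up Algorithm for Sweeping Processes}\label{sec:alg}

Let $q\in[0,1[$, $\gamma\in\,]0,1]$, $\mu:=T/n$, $t_k:=k\mu$ and $\lambda:=\mu/\gamma$. Starting from $x_0$ and $c_0:=0$, we require for $k=1,\dots,n$ that
\begin{equation}\label{alg}
\left\{
\begin{aligned}
&w_k=x_{k-1}+g_k,\qquad g_k:=\int_{t_{k-1}}^{t_k}f(s,x_{k-1})\,\mathrm ds,\\
&\|w_k+c_k-y_k\|\le q\,\|w_k+c_{k-1}-y_k\|\quad\text{for some }y_k\in\Proj_{C(t_k)}(w_k),\\
&x_k=w_k+\gamma c_k.
\end{aligned}\right.
\end{equation}
In words, the solver is started at $w_k+c_{k-1}$ and returns $w_k+c_k$. The point $y_k$ is never computed. Any sequence satisfying \eqref{alg} is called a \emph{$(q,\gamma)$-orbit}, and it is interpolated by
\[
X_n(t):=x_{k-1}+\int_{t_{k-1}}^tf(s,x_{k-1})\,\mathrm ds+\frac{t-t_{k-1}}{\mu}\,\gamma c_k,\qquad t\in[t_{k-1},t_k].
\]
For $q=0$ and $\gamma=1$, this is the classical algorithm. For $q=0$ and $\gamma<1$, it is an explicit discretization of the Moreau--Yosida regularization \cite{Moreau71} with parameter $\lambda$.

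We say that \emph{the algorithm converges} if, for every choice of one orbit for each large $n$, the following holds. In case (P), $(X_n)$ converges uniformly to the solution of \eqref{SP}. In case (S), every subsequence of $(X_n)$ has a further subsequence that converges uniformly to a solution.

Define the exact correction, the solver error and the increment of the exact correction by
\[
p_k:=y_k-w_k,\qquad e_k:=c_k-p_k,\qquad a_k:=p_k-p_{k-1},
\]
with $w_0=y_0=x_0$ and $p_0=e_0=0$. Then $-p_k\in N(C(t_k);y_k)$, and the inequality in \eqref{alg} reads
\begin{equation}\label{eq:e}
\|e_k\|\le q\,\|e_{k-1}-a_k\|.
\end{equation}
Whatever the errors are, we have
\begin{align}
y_k-y_{k-1}&=a_k+\gamma(p_{k-1}+e_{k-1})+g_k,\label{eq:y}\\
\|p_k\|=d_{C(t_k)}(w_k)&\le(1-\gamma)\|p_{k-1}\|+\gamma\|e_{k-1}\|+\Lambda\mu.\label{eq:p}
\end{align}
Indeed, \eqref{eq:p} follows from $w_k-y_{k-1}=-(1-\gamma)p_{k-1}+\gamma e_{k-1}+g_k$ and $d_{C(t_k)}(y_{k-1})\le L_C\mu$. Our estimates are proved by induction on $k$, and they make the right-hand side of \eqref{eq:p} uniformly small. Hence they also show that, for large $n$, the next projection always exists.

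The first lemma reduces convergence to a bound on the accumulated error. Its proof follows the usual monotonicity and compactness arguments (compare \cite{GLV,CS}).

\begin{lemma}\label{lem:cons}
Consider one orbit for each large $n$, with $\gamma=\gamma_n$ and $\lambda=\lambda_n\to0$. Suppose that
\[
\mu\sum_{k=1}^n\bigl(\|p_k\|^2+\|e_k\|^2\bigr)\lesssim\lambda^2,\qquad\max_k\,(\|p_k\|+\|e_k\|)\to0,\qquad E_n:=\gamma\sum_{k=1}^n\|e_k\|\to0.
\]
In case \emph{(P)}, $\|X_n-x\|_\infty\lesssim\sqrt\lambda+E_n$ for large $n$. In case \emph{(S)}, every subsequence of $(X_n)$ has a further subsequence converging uniformly to a solution of \eqref{SP}.
\end{lemma}

\begin{proof}
For $t\in\,]t_{k-1},t_k]$, put $\zeta_n(t):=-p_k/\lambda$, $r_n(t):=e_k/\lambda$ and $\beta_n(t):=\|p_k\|+\|e_k\|+\Lambda\mu$. Then
\[
\dot X_n(t)=f(t,x_{k-1})-\zeta_n(t)+r_n(t),\qquad\zeta_n(t)\in N(C(t_k);y_k).
\]
The functions $\zeta_n$ and $r_n$ are bounded in $L^2$, while $\|r_n\|_{L^1}=E_n$, $\|\beta_n\|_{L^2}\lesssim\lambda$ and $\|\beta_n\|_\infty\to0$. By the definition of $X_n$,
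\[
\|X_n(t)-x_{k-1}\|\le\beta_n(t),\qquad d_{C(t)}(X_n(t))\le\|X_n(t)-y_k\|+L_C\mu\le\beta_n(t).
\]

\emph{Case} (P). Let $D:=\|X_n-x\|$ and $\zeta:=f(\cdot,x)-\dot x$, so that $\|\zeta\|\le\Lambda$ by \eqref{eq:ET}. Applying \eqref{eq:off} at $x(t)$ and at $y_k$, we get
\[
\langle\zeta,X_n-x\rangle+\langle\zeta_n,x-X_n\rangle\le(\Lambda+\|\zeta_n\|)\Bigl(\beta_n+\frac{(D+\beta_n)^2}{2\rho}\Bigr).
\]
Hence, as soon as $\beta_n\le1$,
\[
\frac{\mathrm d}{\mathrm dt}D^2\lesssim(1+\|\zeta_n\|)(D^2+\beta_n)+\|r_n\|D.
\]
The integral of $1+\|\zeta_n\|$ is bounded, and that of $(1+\|\zeta_n\|)\beta_n$ is $\lesssim\lambda$. Gronwall's inequality gives $\|D\|_\infty^2\lesssim\lambda+E_n\|D\|_\infty$, which proves the estimate.

\emph{Case} (S). The functions $X_n$ are bounded and equicontinuous. By ball-compactness, $\{X_n(t)\}_n$ is relatively compact for each $t$. Thus, along a further subsequence, $X_n\to x$ uniformly, and $(\zeta_n,\|\zeta_n\|)\rightharpoonup(\zeta,\nu)$ in $L^2$. It follows that $x(t)\in C(t)$ and $\dot x=f(\cdot,x)-\zeta$. Put $\delta_n:=\|X_n-x\|_\infty+\|\beta_n\|_\infty$. By \eqref{eq:off},
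\[
\langle\zeta_n(t),z-x(t)\rangle\le\|\zeta_n(t)\|\bigl(\delta_n+\psi(\|z-x(t)\|+\delta_n)\bigr)\quad\text{for all }z\in C(t).
\]
By Mazur's lemma, suitable convex combinations of the tails of $(\zeta_n,\|\zeta_n\|)$ converge almost everywhere to $(\zeta,\nu)$. At each such $t$, we obtain $\langle\zeta(t),z-x(t)\rangle\le\nu(t)\psi(\|z-x(t)\|)$ for all $z\in C(t)$. Therefore $\zeta(t)$ is a Fr\'echet normal, and $x$ solves \eqref{SP}.
\end{proof}

The second lemma turns any slack in \eqref{eq:e} into a drift.

\begin{lemma}\label{lem:free}
Let $f$ be independent of $x$ and let $(c_k)$ define a $(q,\gamma)$-orbit. Put
\[
\pi_k:=\bigl(q^2\|e_{k-1}-a_k\|^2-\|e_k\|^2\bigr)^{1/2},\qquad\pi_0:=0.
\]
Then $(c_k,\pi_k)$ defines a $(q,\gamma)$-orbit for the data $C(t)\times\R$, $(f,0)$ and $(x_0,0)$. The last coordinate of its $k$th node is $\gamma\sum_{i\le k}\pi_i$, whereas the last coordinate of every solution is zero.
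\end{lemma}

\begin{proof}
The exact corrections are $(p_k,0)$ and the errors are $(e_k,\pi_k)$. Inequality \eqref{eq:e} holds because $\|e_k\|^2+\pi_k^2\le q^2(\|e_{k-1}-a_k\|^2+\pi_{k-1}^2)$. All normals to $C(t)\times\R$ have last coordinate zero.
\end{proof}

\section{The Case of Parametrized Moving Sets}\label{sec:param}

In this section, $q$ and $\gamma$ are fixed, and the data depend on time through inputs.
\begin{itemize}[leftmargin=3.5em]
\item[$(\H^K)$] There are a Hilbert space $\U$, a uniformly subsmooth set $K\subset\H\times\U$ and a Lipschitz function $u\colon[0,T]\to\U$ such that $C(t)=K_{u(t)}$, where $K_v:=\{x:(x,v)\in K\}$. Any two nonempty sections satisfy $\Haus(K_v,K_{v'})\le L\|v-v'\|$. Moreover, there is an $L^2$ function $h$, with values in a Hilbert space, such that
\[
\|f(t,x)-f(s,x)\|\le\|h(t)-h(s)\|\quad\text{for all }t,s,x.
\]
\end{itemize}
The condition on $C$ holds for a fixed uniformly subsmooth set $Z$ and for its translates $Z+u(t)$, with $K=\{(x,v):x-v\in Z\}$. It also holds for polyhedra with fixed normals (see Section \ref{sec:appl}).

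\begin{lemma}\label{lem:lift}
Assume $(\H^K)$. Let $y\in\Proj_{K_v}(w)$ and $p:=y-w$. Then there is $\tau\in\U$ such that $\|\tau\|\le L\|p\|$ and $-(p,\tau)\in N(K;(y,v))$.
\end{lemma}

\begin{proof}
We may assume that $p\ne0$. For $(x,v')\in K$, we have
\[
\|x-w\|+L\|v'-v\|\ge d_{K_{v'}}(w)+L\|v'-v\|\ge d_{K_v}(w)=\|y-w\|.
\]
Thus $(y,v)$ minimizes over $K$ the Lipschitz convex function on the left. Its subdifferential at $(y,v)$ is $\{p/\|p\|\}\times L\B_\U$. By Fermat's rule \cite[Corollary to Proposition~2.4.3]{Clarke}, the opposite of one of these subgradients belongs to $N(K;(y,v))$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume $(\H^C)$, $(\H^f)$ and $(\H^K)$, and let $q<q_*(\gamma)$. Then the algorithm converges, and $\sum_k\|e_k\|\to0$. If, in addition, \emph{(P)} holds, $K$ is uniformly prox-regular, and $h$ and $\dot u$ have bounded variation, then $\|X_n-x\|_\infty\lesssim\sqrt\mu$ for large $n$.
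\end{theorem}

\begin{proof}
For a sequence $(v_k)$, write $[v]_m:=(\sum_{k=1}^m\|v_k\|^2)^{1/2}$. Set
\[
G:=\frac q{1-q},\qquad\kappa:=1-\frac\gamma2-\gamma G,\qquad B_m:=[a]_m+\sqrt\mu.
\]
The assumption $q<q_*(\gamma)$ is equivalent to $\kappa>0$. Put also $b_k:=u(t_k)-u(t_{k-1})$ and $s_k:=\|y_k-y_{k-1}\|+\|b_k\|$.

\emph{Step 1: reduction to $[a]_m$.} Inequality \eqref{eq:e} gives $[e]_m\le q([e]_m+[a]_m)$, that is,
\begin{equation}\label{eq:gain}
[e]_m\le G\,[a]_m.
\end{equation}
Similarly, \eqref{eq:p} gives $[p]_m\le[e]_m+\Lambda\sqrt{T\mu}/\gamma$. Using \eqref{eq:y} and $x_k-x_{k-1}=g_k+\gamma(p_k+e_k)$, we conclude that
\begin{equation}\label{eq:B}
[p]_m+[e]_m+[s]_m+[(x_k-x_{k-1})_k]_m\lesssim B_m.
\end{equation}

\emph{Step 2: the second-difference inequality.} Let $\tau_k$ be given by Lemma \ref{lem:lift} at $(y_k,u(t_k))$, with $\tau_0=0$, and let $\omega_K$ be the modulus of $K$. Adding the inequalities \eqref{eq:sub} at two consecutive points of $K$ gives
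\begin{equation}\label{eq:mono}
\langle a_k,y_k-y_{k-1}\rangle+\langle\tau_k-\tau_{k-1},b_k\rangle\le R_k:=(1+L)(\|p_k\|+\|p_{k-1}\|)\,\omega_K(s_k)\,s_k.
\end{equation}
We substitute \eqref{eq:y} and sum over $k\le m$. Since $p_0=0$, and by \eqref{eq:gain},
\[
\sum_{k=1}^m\langle a_k,p_{k-1}\rangle=\tfrac12\|p_m\|^2-\tfrac12[a]_m^2,\qquad\sum_{k=1}^m\langle a_k,e_{k-1}\rangle\ge-G[a]_m^2.
\]
Summation by parts yields
\[
\Bigl|\sum_{k=1}^m\bigl(\langle a_k,g_k\rangle+\langle\tau_k-\tau_{k-1},b_k\rangle\bigr)\Bigr|\le\|p_m\|\bigl(\|g_m\|+L\|b_m\|\bigr)+\sum_{k=1}^{m-1}\|p_k\|\sigma_k,
\]
where $\sigma_k:=\|g_{k+1}-g_k\|+L\|b_{k+1}-b_k\|$. Therefore
\begin{equation}\label{eq:energy}
\kappa[a]_m^2+\frac\gamma2\|p_m\|^2\lesssim\mu\|p_m\|+\sum_{k=1}^{m-1}\|p_k\|\sigma_k+\sum_{k=1}^mR_k.
\end{equation}
Moreover, with $\chi_\mu(s):=\|h(s+\mu)-h(s)\|+L\|\dot u(s+\mu)-\dot u(s)\|$, we have
\begin{equation}\label{eq:sigma}
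\sigma_k\le L_f\,\mu\,\|x_k-x_{k-1}\|+\int_{t_{k-1}}^{t_k}\chi_\mu(s)\,\mathrm ds.
\end{equation}
Translations are continuous in $L^2$, so $\Omega_n:=\|\chi_\mu\|_{L^2(0,T-\mu)}\to0$. By \eqref{eq:B}, \eqref{eq:sigma} and $\sqrt\mu\le B_m$, we have $[\sigma]_{m-1}\lesssim(\mu+\Omega_n)B_m$. The Cauchy--Schwarz inequality in \eqref{eq:energy} now gives
\begin{equation}\label{eq:boot}
[a]_m^2\lesssim\Bigl(\sqrt\mu+\Omega_n+\omega_K\bigl(\max_{k\le m}s_k\bigr)\Bigr)B_m^2.
\end{equation}

\emph{Step 3: induction.} Suppose that $[a]_{m-1}\le\sqrt\mu$, which is true for $m=1$. By \eqref{eq:B}, $\|p_k\|+\|e_k\|\lesssim\sqrt\mu$ for $k<m$. Then \eqref{eq:p} gives $\|p_m\|\lesssim\sqrt\mu$, and \eqref{eq:y} gives $s_k\lesssim\sqrt\mu$ for all $k\le m$. Hence \eqref{eq:boot} implies
\[
[a]_m\le\vartheta_n([a]_m+\sqrt\mu),
\]
where $\vartheta_n\to0$ depends neither on $m$ nor on the orbit. Once $\vartheta_n\le1/2$, we get $[a]_m\le2\vartheta_n\sqrt\mu\le\sqrt\mu$, which closes the induction. Consequently,
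\[
[p]_n+[e]_n\lesssim\sqrt\mu,\qquad\sum_{k=1}^n\|e_k\|\le\sqrt n\,G[a]_n\le2G\sqrt T\,\vartheta_n\to0,
\]
and Lemma \ref{lem:cons} applies.

\emph{Step 4: the rate.} Under the additional assumptions, $\int\chi_\mu\lesssim\mu$ and $\omega_K(s)\lesssim s$. Since $B_n\le2\sqrt\mu$, inequalities \eqref{eq:B} and \eqref{eq:sigma} give $\sum_k\sigma_k\lesssim\mu$ and $\sum_ks_k^2\lesssim\mu$. The right-hand side of \eqref{eq:energy} is thus $\lesssim\mu\Pi$, where $\Pi:=\max_k\|p_k\|$. Choosing $m$ where this maximum is attained, we find $\Pi\lesssim\mu$. Choosing $m=n$, we find $[a]_n\lesssim\mu$. Hence $E_n\lesssim\sqrt n\,\mu\lesssim\sqrt\mu$, and Lemma \ref{lem:cons} completes the proof.
\end{proof}

\begin{remark}[Linear growth]\label{rem:growth}
In case (P), the bound on $f$ can be replaced by $\|f(t,x)\|\le M(1+\|x\|)$. Indeed, compose $f(t,\cdot)$ with the projection onto a ball of radius $\|x\|_\infty+1$, where $x(\cdot)$ is the solution. This preserves the solution and the other assumptions. For large $n$, all orbits of the truncated problem remain in this ball. An orbit of the original problem is an orbit of the truncated one up to its first exit from the ball, so it never exits.
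\end{remark}

\section{The Case of a Fixed Set}\label{sec:fixed}

We now show that the condition of Theorem \ref{thm:main} is necessary, including its strict inequality. Both examples satisfy $(\H^C)$, $(\H^f)$ and $(\H^K)$.

\begin{theorem}\label{thm:sharp}
Let $\gamma\in\,]0,1]$, $q_*=q_*(\gamma)$, $\H=\R^2$, $T=1$ and $x_0=0$.
\begin{enumerate}[(a)]
\item Let $q>q_*$, $C=\R_+\times\R$ and $f=(-1,0)$, so that $x\equiv0$. There are $(q,\gamma)$-orbits such that $X_n(t)\to(0,vt)$ uniformly, where
\[
v=\frac{\gamma(2+\gamma)}4\sqrt{q^2-q_*^2}>0.
\]
\item Let $q\ge q_*$ and $C=\{0\}\times\R$. There is a measurable function $h\colon[0,1]\to[-1,1]$ such that, for $f(t,x)=(h(t),0)$, the solution is $x\equiv0$, while some $(q,\gamma)$-orbits satisfy $\limsup_n\|X_n\|_\infty=+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases, we construct a scalar orbit with $y_k=0$ for all $k$ and then apply Lemma \ref{lem:free}. For such an orbit, $w_k=-p_k$ and \eqref{eq:y} becomes
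\begin{equation}\label{eq:scalar}
p_k=(1-\gamma)p_{k-1}-\gamma e_{k-1}-g_k.
\end{equation}

\emph{(a)}: Here $g_k=-\mu$. Define
\[
p_k:=\mu\Bigl(\frac1\gamma-\frac\gamma4(-1)^k-\Bigl(\frac1\gamma-\frac\gamma4\Bigr)q_*^k\Bigr),\qquad e_k:=\mu\,\frac{2-\gamma}4\bigl(q_*^k-(-1)^k\bigr).
\]
Then $p_0=e_0=0$, and \eqref{eq:scalar} is checked separately on the constant, alternating and geometric parts. Since $p_k\ge0$, the projection of $w_k=-p_k$ onto $\R_+$ is indeed $0$. Furthermore,
\[
a_k-e_{k-1}=\mu\,\frac{2+\gamma}4\bigl(q_*^k-(-1)^k\bigr),\qquad\text{so that}\qquad e_k=q_*(a_k-e_{k-1}).
\]
Thus \eqref{eq:e} holds, with slack $\pi_k=\mu\frac{2+\gamma}4\sqrt{q^2-q_*^2}\,|q_*^k-(-1)^k|$. The first coordinate of $x_k$ is $O(\mu)$, and the second one is $\gamma\sum_{i\le k}\pi_i=vt_k+O(\mu)$.

\emph{(b)}: For $j\ge1$, divide $I_j:=\,]2^{-j},2^{1-j}]$ into $8^j$ intervals of length $16^{-j}$, and let $h=(-1)^{i+1}$ on the $i$th of them. Fix $j$ and take $n=16^j$. For $j'>j$, both $16^{-j}$ and $2^{-j'}$ are even multiples of $16^{-j'}$. Hence $g_k=0$ for $k\le k_0:=8^j$, and we take $p_k=e_k=0$ for these indices.

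For $k=k_0+i$ with $1\le i\le8^j$, we have $g_k=-(-1)^i\mu$. Write $p_k=(-1)^iP_i$ and $e_k=(-1)^iQ_i$, with $P_0=Q_0=0$. By \eqref{eq:scalar},
\[
P_i=-(1-\gamma)P_{i-1}+\gamma Q_{i-1}+\mu,
\]
and $a_k-e_{k-1}=(-1)^iD_i$, where $D_i:=\gamma P_{i-1}+(1+\gamma)Q_{i-1}+\mu$. We choose
\[
Q_i:=q_*(D_i-\mu/2).
\]
A direct computation shows that $V_i:=\gamma P_i+(2+\gamma)Q_i$ satisfies $V_i=V_{i-1}+(1+\gamma/2)\mu$. Hence $V_i=(1+\gamma/2)i\mu$. Since $D_i=V_{i-1}-Q_{i-1}+\mu$, induction gives $0\le Q_i\le q_*V_i$ and
\[
D_i\ge(1-q_*)V_{i-1}+\mu=\gamma(i-1)\mu+\mu.
\]
Thus \eqref{eq:e} holds, and its slack satisfies
\[
\pi_k^2\ge q_*^2\bigl(D_i^2-(D_i-\mu/2)^2\bigr)\ge\tfrac34q_*^2\mu D_i\ge\tfrac34q_*^2\gamma\,i\mu^2.
\]
We complete the orbit with $e_k=0$. The second coordinate of $X_n(1)$ is $\gtrsim\mu\,(8^j)^{3/2}=2^{j/2}$.
\end{proof}

\begin{remark}[Cold start]
The warm start is essential. If $c_{k-1}$ is replaced by $0$ in \eqref{alg}, the errors $e_k=(0,q\|p_k\|)$ are admissible in example (a). Since $\gamma\|p_k\|=\mu(1-(1-\gamma)^k)$, the limit is $(0,qt)$, which is wrong for every $q>0$.
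\end{remark}

\begin{remark}[Rate of convergence]
For $q>0$, the dimension-free rate $\sqrt\mu$ of Theorem \ref{thm:main} is sharp. Take $T=1$, $C=\R_+^n$, $f=-n^{-1/2}(1,\dots,1)$, $x_0=n^{-1/2}(t_0,\dots,t_{n-1})$ and $e_k=0$. The $k$th constraint is first violated at step $k$, so $\|a_k\|\ge\mu/\sqrt n$. Lemma \ref{lem:free} produces an error of at least $\gamma q\sqrt\mu$.
\end{remark}

\section{The Case of Arbitrary Lipschitz Moving Sets}\label{sec:general}

In \cite{GLV}, the motion of the set is only assumed to be Lipschitz for the Hausdorff distance. We now drop $(\H^K)$ and let $\gamma$ depend on $n$. We write points of $\R^2$ as $z=(z',z'')$, and we use the sawtooth function $\phi(s):=\frac12\operatorname{dist}(s,2\mathbb Z)$.

\begin{theorem}\label{thm:general}
Let $q\in\,]0,1[$ and $(\gamma_n)\subset\,]0,1]$.
\begin{enumerate}[(a)]
\item If $\gamma_n\to0$ and $n\gamma_n\to\infty$, then the algorithm converges under $(\H^C)$ and $(\H^f)$. In case \emph{(P)}, for large $n$,
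\[
\|X_n-x\|_\infty\lesssim\sqrt{\gamma_n}+(n\gamma_n)^{-1/2}.
\]
\item Otherwise, there is a Lipschitz moving closed convex set in $\R^2$ for which, with $T=1$ and $f=0$, some $(q,\gamma_n)$-orbits do not converge to the solution.
\end{enumerate}
In particular, no fixed pair $(q,\gamma)$ with $q>0$ guarantees convergence for all such sets.
\end{theorem}

\begin{proof}
\emph{(a)}: Note that $\lambda=\mu/\gamma\to0$. Suppose that $\|p_i\|\le(1+\Lambda)\lambda$ and $\|e_i\|\le\lambda$ for all $i<k$. By \eqref{eq:p}, $\|p_k\|\le(1+\Lambda)\lambda$. By \eqref{eq:y},
\[
\|y_k-y_{k-1}-a_k\|\lesssim\mu,\qquad\|y_k-y_{k-1}\|\lesssim\lambda.
\]
We apply \eqref{eq:off} at $y_k$ and at $y_{k-1}$, with $d=L_C\mu$, and add the two inequalities. For some constant $\mathfrak c$, this gives
\[
\langle a_k,y_k-y_{k-1}\rangle\lesssim\lambda\bigl(\mu+\omega(\mathfrak c\lambda)\|a_k\|\bigr).
\]
Hence $\|a_k\|^2\lesssim\lambda\mu+(\mu+\lambda\omega(\mathfrak c\lambda))\|a_k\|$. It follows that $\|a_k\|\le\vartheta_n\lambda$, where
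\[
\vartheta_n\lesssim\sqrt\gamma+\omega(\mathfrak c\lambda)\to0
\]
depends neither on $k$ nor on the orbit. The same bound holds at the earlier indices, so \eqref{eq:e} yields $\|e_k\|\le G\vartheta_n\lambda$, with $G=q/(1-q)$. Once $G\vartheta_n\le1$, the induction closes, and
\[
E_n\le\gamma nG\vartheta_n\lambda=TG\vartheta_n\to0.
\]
Lemma \ref{lem:cons} gives the result, since $\omega(\mathfrak c\lambda)\lesssim\lambda$ in case (P).

\emph{(b)}: First take $C(t)=[t,+\infty[\,\times\R$, $x_0=0$ and $e_k=0$. Then $p_k'=(1-\gamma)p_{k-1}'+\mu$, and
\begin{equation}\label{eq:lag}
\|X_n(1)-x(1)\|=\mu\sum_{i=1}^n(1-\gamma)^i\ge(1-\gamma)^n.
\end{equation}
This does not tend to zero if $(n\gamma_n)$ has a bounded subsequence. It remains to treat the case where $\gamma_n\ge\gamma_0>0$ for infinitely many $n$. We build a set with a sequence of vibrating faces, each tuned to one mesh.

\emph{Step 1: the moving set.} For $j\ge1$, put
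\[
v:=q\gamma_0/8,\qquad\xi_j:=v\,8^{-j},\qquad\theta_j:=\xi_j/30.
\]
Choose an increasing sequence $(n_j)$ such that $\gamma_{n_j}\ge\gamma_0$ and $\mu_j:=1/n_j\le\theta_j\xi_j/4$. Define
\begin{gather*}
\ell_j(t,\xi):=\theta_j(\xi-\xi_j/2)+\mu_j\phi(t/\mu_j),\qquad\Phi:=\sup\{0,\ell_1,\ell_2,\dots\},\\
C(t):=\{z\in\R^2:z''\ge t+\Phi(t,vt-z')\},\qquad x_0:=0.
\end{gather*}
The height $t+\Phi(t,vt-z')$ is convex, nonincreasing and $1$-Lipschitz in $z'$. It increases in $t$ at a rate between $1/2$ and $2$. Thus $C$ is convex-valued and $2$-Lipschitz.

We have $\ell_i(t,\xi)\le\theta_i(\xi-3\xi_i/8)$ for every $i$. If $\xi\le2\xi_j$, this gives $\ell_i<0$ for $i<j$, and $\ell_i\le\theta_j\xi_j/4$ for $i>j$. Consequently,
\begin{equation}\label{eq:Phi}
\begin{gathered}
\Phi(t,0)=0,\qquad\Phi(t,\cdot)\text{ is }\theta_j\text{-Lipschitz on }]-\infty,2\xi_j],\\
\Phi(t,\xi)=\ell_j(t,\xi)\quad\text{for }\tfrac34\xi_j\le\xi\le2\xi_j.
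\end{gathered}
\end{equation}
Since $\theta_j\to0$, the normal cone to $C(t)$ at the boundary point $(vt,t)$ is vertical. The curve $t\mapsto(vt,t)$ is therefore not a solution. We show that it is a limit of orbits.

\emph{Step 2: choice of the errors.} Fix $j$, and write $n=n_j$, $\mu=\mu_j$, $\gamma=\gamma_{n_j}$, $\theta=\theta_j$ and $k_0:=\lceil8^{-j}n\rceil$. We take $e_k=(\epsilon_k,0)$, with $\epsilon_k=0$ for $k\le k_0$. The later indices are grouped into consecutive pairs. In each pair $\{k-1,k\}$, one index receives the value
\[
2v\mu/\gamma\le q\mu/4,
\]
and the other receives $0$. The selected index is $k-1$ if $|a_{k-1}''|\ge\mu/4$, and $k$ otherwise. A last unpaired index is treated as the first index of a pair. This rule is well defined, because $a_{k-1}$ does not depend on $e_{k-1}$. We verify \eqref{eq:e} in Step 4.

By \eqref{eq:p}, $\|p_k\|\le3\mu/\gamma$. Moreover, $w_k\notin C(t_k)$ for all $k\ge1$. Indeed, by induction, the point $x_{k-1}-\gamma e_{k-1}\in[w_{k-1},y_{k-1}]$ is not interior to $C(t_{k-1})$. The horizontal shift $\gamma e_{k-1}$ changes the height of the boundary by at most $\mu/4$, while the boundary rises by at least $\mu/2$ in one step. Hence $y_k$ is a boundary point, and $p_k$ is an inward normal. In particular, $p_k'\ge0$.

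\emph{Step 3: location of the projections.} We have
\[
vt_k-y_k'=\Bigl(vt_k-\gamma\sum_{i<k}\epsilon_i\Bigr)-\Bigl(\gamma\sum_{i<k}p_i'+p_k'\Bigr).
\]
By the pairing rule, the first bracket lies between $v\min\{t_k,t_{k_0}\}$ and this number plus $2v\mu$. Since $\xi_j\le vt_{k_0}\le\xi_j+v\mu$, we get $vt_k-y_k'\le\xi_j+3v\mu<2\xi_j$. Then \eqref{eq:Phi} gives $p_k'\le\theta\|p_k\|\le3\theta\mu/\gamma$ for all $k$. As $\mu\le\gamma$, the second bracket is at most $6\theta=\xi_j/5$. Thus
\begin{equation}\label{eq:lane}
|vt_k-y_k'|<2\xi_j\ \text{ for all }k,\qquad\tfrac45\xi_j\le vt_k-y_k'<2\xi_j\ \text{ for }k\ge k_0.
\end{equation}

\emph{Step 4: admissibility.} For $k\ge k_0$, the point $y_k$ lies in the relative interior of the $j$th face, by \eqref{eq:Phi} and \eqref{eq:lane}. This means that
\[
p_k=p_k''\,(\theta,1),\qquad\theta y_k'+y_k''=t_k+\theta(vt_k-\xi_j/2)+\mu\phi(k).
\]
Taking the inner product of \eqref{eq:y} with $(\theta,1)$, we find, for $k>k_0$,
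\[
(1+\theta^2)\bigl(p_k''-(1-\gamma)p_{k-1}''\bigr)=(1+\theta v)\mu-(-1)^k\mu/2-\gamma\theta\epsilon_{k-1}.
\]
Subtracting two consecutive identities gives, for $k\ge k_0+2$,
\[
|a_k''|+|a_{k-1}''|\ge|a_k''-(1-\gamma)a_{k-1}''|\ge\frac{1-\theta}{1+\theta^2}\,\mu\ge\frac\mu2.
\]
Therefore $|a_k''|\ge\mu/4$ at every selected index $k$. At such an index,
\[
\|e_k\|\le q\mu/4\le q|a_k''|\le q\|e_{k-1}-a_k\|.
\]
At the other indices $e_k=0$. We have thus constructed a $(q,\gamma_{n_j})$-orbit.

Finally, $y_k$ lies on the boundary of $C(t_k)$, and $\|X_n(t)-y_k\|\le4\mu/\gamma_0$ on $[t_{k-1},t_k]$. By \eqref{eq:Phi} and \eqref{eq:lane}, $X_{n_j}(t)\to(vt,t)$ uniformly.
\end{proof}

The two terms in Theorem \ref{thm:general}(a) are balanced by $\gamma_n=n^{-1/2}$. Neither of them can be improved. Let $\mathcal E(n,\gamma)$ be the supremum of $\|X_n-x\|_\infty$ over all $2$-Lipschitz moving closed convex sets in $\ell^2$, all initial points and all $(q,\gamma)$-orbits, with $T=1$ and $f=0$.

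\begin{theorem}\label{thm:rate}
Let $q\in\,]0,1[$. For all $n\ge8$ and $\gamma\in\,]0,1]$,
\[
\mathcal E(n,\gamma)\gtrsim\min\bigl\{1,\ \sqrt\gamma+(n\gamma)^{-1/2}\bigr\}.
\]
Consequently, $n^{-1/4}\lesssim\inf_\gamma\mathcal E(n,\gamma)\lesssim n^{-1/4}$ for large $n$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:general}(a), whose proof is uniform over this class. For the lower bound, finite-dimensional examples suffice, since they embed in $\ell^2$. If $\gamma<4/n$, then \eqref{eq:lag} gives $\mathcal E\ge2^{-8}$. Assume from now on that $\gamma\ge4/n$.

\emph{The term $\sqrt\gamma$.} Put $l:=\sqrt{\lambda\mu}/6$. Let $C(t)\subset\R^2$ be the segment with endpoints
\[
\bigl(-l,\ t+\mu\phi(t/\mu)\bigr)\qquad\text{and}\qquad\bigl(l,\ t+\mu\phi(t/\mu+1)\bigr).
\]
Take $x_0=(-l,0)$ and $e_k=0$. At time $t_k$, the lower endpoint is $z_k:=((-1)^{k+1}l,t_k)$ and the upper one is $\bar z_k:=((-1)^kl,t_k+\mu/2)$. Since $w_{k+1}=(1-\gamma)w_k+\gamma y_k$, we have $|w_k'|\le l$. Moreover, $\delta_k:=t_k-w_k''$ satisfies $\delta_0=0$ and $\delta_{k+1}\ge(1-\gamma)\delta_k+\mu/2$. Thus, for $k\ge1/\gamma$, we have $\delta_k\ge\lambda/4$ and
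\[
\langle w_k-z_k,\bar z_k-z_k\rangle\le4l^2-\lambda\mu/8<0,
\]
so that $y_k=z_k$. For $k\ge1/\gamma+1$, it follows that $a_k'=2l(-1)^{k+1}-\gamma p_{k-1}'$, with $(-1)^kp_{k-1}'\ge0$. Hence $\|a_k\|\ge2l$ for at least $n/2$ indices. By Lemma \ref{lem:free},
\[
\mathcal E\ge\gamma q\,l\,n=q\sqrt\gamma/6.
\]

\emph{The term $(n\gamma)^{-1/2}$.} If $\gamma>1/2$, this term is at most $\sqrt\gamma$. Otherwise, put
\[
m:=\lfloor1/(2\gamma)\rfloor\ge1/(4\gamma),\qquad J:=\lfloor n/(2m)\rfloor\ge n/(4m).
\]
Consider the orthant $C(t):=\{z\in\R^J:z^i\ge\varphi_i(t)\text{ for all }i\}$, where
\[
\varphi_i(t):=\max\{0,\ m\mu-|t-(2i-1)m\mu|\}.
\]
The supports of these functions do not overlap, so $C$ is $1$-Lipschitz. Starting from $x_0=0$, every coordinate of the solution ends at $m\mu$. For the orbit with $e_k=0$, the $i$th coordinate ends at a value not exceeding $\gamma\sum_k\varphi_i(t_k)=\gamma m^2\mu\le m\mu/2$. Hence
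\[
\mathcal E\ge\sqrt J\,m\mu/2\ge\tfrac18(n\gamma)^{-1/2}.\qedhere
\]
\end{proof}

\section{An Application to Complementarity Dynamical Systems}\label{sec:appl}

After a linear change of variables \cite{BT}, the complementarity systems of \cite[Section~7]{GLV} take the form \eqref{SP} in $\R^d$, with
\begin{equation}\label{eq:lcs}
C(t)=\{x:Wx+u(t)\ge0\},\qquad f(t,x)=Ax+h(t).
\end{equation}
Assume that $C(t)\ne\emptyset$, that $u$ is Lipschitz, and that $h$ is bounded and measurable. The set $K:=\{(x,v):Wx+v\ge0\}$ is convex, and its nonempty sections depend on $v$ in a Lipschitz way by Hoffman's bound \cite{Hoffman}. Hence Theorem \ref{thm:main} and Remark \ref{rem:growth} apply, with no assumption on the rank of $W$.

Dual solvers return $c_k=W^\top\alpha_k$, where $\alpha_k$ approximates the optimal multiplier $\alpha_k^*$. Their contraction factor is usually known for the multipliers, and this is also sufficient.

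\begin{proposition}\label{prop:dual}
In the setting above, let $W$ have full row rank, and let $\varkappa$ be the condition number of $WW^\top$. Suppose that $\alpha_0=0$ and
\[
\|\alpha_k-\alpha_k^*\|\le\theta\,\|\alpha_{k-1}-\alpha_k^*\|\quad\text{for all }k\ge1,\qquad\text{where }\theta<1\text{ and }\gamma\Bigl(\frac12+\frac{\sqrt\varkappa\,\theta}{1-\theta}\Bigr)<1.
\]
Then the scheme $x_k=w_k+\gamma W^\top\alpha_k$ converges uniformly to the solution. Its error is $O(\sqrt\mu)$ if $h$ and $\dot u$ have bounded variation.
\end{proposition}

\begin{proof}
Put $\alpha_0^*=0$. As in \eqref{eq:gain}, we have $[\alpha-\alpha^*]_m\le\frac\theta{1-\theta}[(\alpha_k^*-\alpha_{k-1}^*)_k]_m$. Since $e_k=W^\top(\alpha_k-\alpha_k^*)$ and $a_k=W^\top(\alpha_k^*-\alpha_{k-1}^*)$, inequality \eqref{eq:gain} holds with $G=\sqrt\varkappa\,\theta/(1-\theta)$. The proof of Theorem \ref{thm:main} uses the solver only through \eqref{eq:gain} and the condition $1-\gamma/2-\gamma G>0$.
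\end{proof}

\begin{example}
For the circuit with two ideal diodes simulated in \cite{GLV}, one has
\[
WW^\top=\begin{pmatrix}3/2&1/2\\1/2&1/2\end{pmatrix},\qquad\varkappa=3+2\sqrt2.
\]
Each iteration of the dual projected gradient method used there contracts the multiplier error by $1-1/\varkappa=2\sqrt2-2$. By Proposition \ref{prop:dual}, the error is $O(\sqrt\mu)$ with ten warm-started iterations per step and $\gamma=1$. The same holds with a single iteration per step and $\gamma=0.08$. These choices do not depend on the mesh. They use only the contraction factor, and an analysis of this particular solver may allow better values.
\end{example}

\section{Concluding Remarks}\label{sec:concl}

We have determined when a warm start and a fixed contraction factor can replace the vanishing tolerances of the inexact catching-up algorithm. Under $(\H^K)$, the exact condition is $q<(2-\gamma)/(2+\gamma)$. For arbitrary Lipschitz motions of prox-regular or ball-compact subsmooth sets, the relaxation parameter must vanish more slowly than the time step. For convex sets, the best dimension-free rate of the scheme is then $n^{-1/4}$.

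The lower bounds concern the worst solver that satisfies \eqref{alg}, so a method with additional structure may behave better. We have not treated set-valued perturbations or the merely closed fixed sets of \cite{GLV}. It would also be interesting to know whether a warm start based on several past corrections can improve the rate $n^{-1/4}$.

\end{document}
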